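# A SHORT PROOF OF THE ORACLE INEQUALITY FOR LAGUERRE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative, the densities of both are square-integrable, and that of $Y$ is known and bounded. Mabon (2016) proved an oracle inequality for a penalized Laguerre estimator of the density of $X$, under two growth conditions on the inverse of the convolution matrix. Her proof relies on Talagrand's inequality. We give a short proof, with the same estimator and the same assumptions, which quotes no concentration inequality. It combines a deterministic comparison of nested estimators with a one-step estimate for the smoothed norm $(a^2+|x|^2)^{1/2}$. The factor 4 of the original bound becomes 1 on the squared bias and 2 on the penalty. The argument also gives Mabon's oracle inequalities for the survival function, with a finite second moment of $Z$ in place of a finite third moment.

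**Keywords.** Deconvolution. Laguerre basis. Model selection. Oracle inequality. Survival function.

**AMS Subject Classification 2010:** 62G05, 62G07, 60E15.

## 1. INTRODUCTION

**1.1. Model.** We observe
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,\tag{1}$$
where $(X_i)$ and $(Y_i)$ are two independent i.i.d. samples of nonnegative variables. The density $g$ of $Y_1$ is known. The density $f$ and the survival function $S_X$ of $X_1$ are to be estimated. We write $h=f\star g$ for the density of $Z_1$, and $S_Y$, $S_Z$ for the other two survival functions.

Mabon (2016) estimates the first $m$ Laguerre coefficients of $f$ and chooses $m$ by penalization. Her main result, Theorem 4.1 of that paper, says that this choice balances the squared bias and the penalty, up to a factor 4 and a remainder of order $1/n$. Our purpose is to prove this result by elementary means.

**1.2. Bibliographical context.** The reduction of a convolution on $\mathbb R^+$ to a triangular system in the Laguerre basis was used in regression by Comte et al. (2017). Mabon's procedure has been extended to an unknown $g$ by Comte and Mabon (2017) and to several dimensions by Dussap (2021). Her proof follows Birgé and Massart (1997). The estimator is written as a minimum contrast estimator, its error is bounded by the supremum of an empirical process indexed by pairs of models, and the inequality of Talagrand (1996) is applied, with a different tuning for each branch of the penalty. We know of no earlier proof of her theorem that avoids this inequality. Massart and Rivoirard (2025) give a streamlined account of the method for Rademacher noise, where concentration comes from a transportation inequality.

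Only the Euclidean norm of a sum of independent vectors has to be controlled here, and this has a literature of its own. Pinelis (1994) obtains Bernstein inequalities from a supermartingale built on the hyperbolic cosine of the norm. They involve the total variance, whereas we also need the largest variance in one direction. Janz (2026, Proposition 4.6) derives a bound involving both from a log-determinant supermartingale. Closest to our argument is the observation of Rakhlin and Sridharan (2015) that a pathwise inequality reduces the norm of a vector martingale to a scalar martingale; see also Zhang and Cutkosky (2022, Appendix E.3). The smoothed norm that we use is a classical device for exponential estimates of stochastic integrals (Chow and Menaldi, 1990; Brzeźniak and Peszat, 2000). Finally, penalization over nested models is known to be related to Lepski's method (Birgé, 2001), and our comparison of estimators is in that spirit.

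We therefore claim no novelty for our exponential inequality as a statement: up to constants, it follows from Talagrand's. What we contribute is a complete and short route to the oracle inequality.

**1.3. General strategy.** There are two steps. First, since the estimators are partial sums of one series, the selected estimator can be compared directly with any other one (Lemma 3.2). This uses no probability, and it leaves only the amount by which a stochastic error exceeds a quarter of its penalty.

Second, let $r(x)=(a^2+|x|^2)^{1/2}$. Adding a vector $V$ to $x$ increases $r(x)$ by at most a linear form in $V$ plus $|V|^2/(2a)$. The linear form involves the variance in a single direction, and the quadratic term involves the total variance. Adding the observations one at a time gives the required exponential bound (Lemma 7.1). We apply it once per model, with one choice of parameters for both branches of the penalty.

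The only outside facts used, beyond standard integration theory, are the classical properties of Laguerre functions stated in Section 2.2.

**1.4. Outline of the paper.** Section 2 recalls the estimators. Section 3 states the risk bounds for a fixed and for a selected dimension, and Section 4 the oracle inequalities. Section 5 contains some comments. The proofs are in Section 6, and the exponential inequality is proved in Section 7. Sections 6.1, 6.2 and 7 make up the proof of the density theorem.

## 2. STATISTICAL MODEL AND ESTIMATION PROCEDURE

**2.1. Notations.** The norm of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Both scalar products are written $\langle\cdot,\cdot\rangle$. We set $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. For a matrix $\mathbf A$, $\varrho(\mathbf A)$ is the operator norm and $\|\mathbf A\|_F^2$ is the sum of the squared entries. Throughout, $n\ge2$ and $g\in\mathbb L^2(\mathbb R^+)$.

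**2.2. Laguerre basis.** Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, where $L_k$ is the Laguerre polynomial of degree $k\ge0$. These functions are integrable, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, and satisfy
$$\|\varphi_k\|_\infty\le\sqrt2,\qquad \varphi_j\star\varphi_l=2^{-1/2}(\varphi_{j+l}-\varphi_{j+l+1})\tag{2}$$
(Abramowitz and Stegun, 1964, formulas 22.14.12 and 22.13.14). For $s\in\mathbb L^2(\mathbb R^+)$, put $b_k(s)=\langle s,\varphi_k\rangle$, with $b_k(s)=0$ for $k<0$, and
$$\vec s_m=(b_k(s))_{0\le k<m},\qquad s_m=\sum_{k<m}b_k(s)\varphi_k .$$
We also write $\vec\varphi_m(x)=(\varphi_k(x))_{0\le k<m}$.

Let $\mathbf G_m$ be the lower triangular matrix with entries $2^{-1/2}(b_{k-j}(g)-b_{k-j-1}(g))$, $0\le k,j<m$. Then
$$\overrightarrow{(s\star g)}_m=\mathbf G_m\vec s_m\qquad\text{for all }s\in\mathbb L^2(\mathbb R^+).\tag{3}$$
Indeed, both sides are linear and continuous in $s\in\mathbb L^2$, because $g\in\mathbb L^1$, so we may take $s=\varphi_j$. They are then linear and continuous in $g\in\mathbb L^2$, because $\varphi_j\in\mathbb L^1$, so we may take $g=\varphi_l$. In that case (3) follows from (2).

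The diagonal entries of $\mathbf G_m$ equal $\mathbb E[e^{-Y_1}]\in(0,1]$. Hence $\mathbf G_m$ is invertible, and the eigenvalues and diagonal entries of its inverse are at least 1. Setting $\varrho_m=\varrho(\mathbf G_m^{-1})$ and $F_m=\|\mathbf G_m^{-1}\|_F^2$, we get
$$\varrho_m\ge1,\qquad F_m\ge m\vee\varrho_m^2.\tag{4}$$

**2.3. Projection estimator of the density function.** Suppose that $f\in\mathbb L^2(\mathbb R^+)$. By (3), $\mathbb E[\vec\varphi_m(Z_1)]=\vec h_m=\mathbf G_m\vec f_m$. The estimator is
$$\hat f_m=\sum_{k<m}\hat b_k\varphi_k,\qquad(\hat b_k)_{k<m}=\mathbf G_m^{-1}\,\frac1n\sum_{i=1}^n\vec\varphi_m(Z_i).\tag{5}$$
The system is triangular, so $\hat b_k$ does not depend on $m>k$.

**2.4. Projection estimator of the survival function.** Suppose that $\mathbb E[Z_1]<\infty$. The three survival functions are then bounded and integrable, hence square-integrable. Conditioning on $Y_1$ gives $S_Z=S_X\star g+S_Y$.

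Let $\vec\Phi_m(z)$ be the vector of the first $m$ coefficients of $\mathbf 1_{[0,z)}$. Fubini's theorem, (3) and Bessel's inequality give
$$\mathbb E[\vec\Phi_m(Z_1)]=\mathbf G_m\vec S_{X,m}+\vec S_{Y,m},\qquad|\vec\Phi_m(z)|^2\le z.\tag{6}$$
The estimator $\hat S_{X,m}$ is the combination of $\varphi_0,\dots,\varphi_{m-1}$ with coefficient vector
$$\mathbf G_m^{-1}\Big(\frac1n\sum_{i=1}^n\vec\Phi_m(Z_i)-\vec S_{Y,m}\Big).$$
Again, each coefficient is the same for all $m$.

## 3. BOUNDS ON THE $\mathbb L^2$ RISK

**3.1. Fixed dimension.** Put $V_{m,i}=\mathbf G_m^{-1}(\vec\varphi_m(Z_i)-\vec h_m)$. For each $m$, these vectors are i.i.d. and centered, and
$$\|\hat f_m-f_m\|=\Big|\frac1n\sum_{i=1}^nV_{m,i}\Big|.\tag{7}$$
The following estimates also appear in Mabon (2016). We reprove them.

**Proposition 3.1.** *Let $f,g\in\mathbb L^2(\mathbb R^+)$ and $H=\|h\|_\infty$. Then $H\le(\|f\|\,\|g\|)\wedge\|g\|_\infty$ and, for all $u\in\mathbb R^m$,*
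$$|V_{m,1}|^2\le8m\varrho_m^2,\qquad\mathbb E\langle u,V_{m,1}\rangle^2\le H\varrho_m^2|u|^2,\qquad\mathbb E|V_{m,1}|^2\le2m\varrho_m^2\wedge HF_m.$$

**3.2. Selected dimension.** The next lemma is deterministic. In particular, it allows a penalty that depends on the data.

**Lemma 3.2.** *Let $s\in\mathbb L^2(\mathbb R^+)$, let $(\hat b_j)$ be real numbers, and put $\hat s_m=\sum_{j<m}\hat b_j\varphi_j$ and $N_m=\|\hat s_m-s_m\|^2$. Let $\mathcal M$ be a finite set of positive integers, let $p:\mathcal M\to\mathbb R^+$, and let $k$ minimize $-\|\hat s_m\|^2+p(m)$ over $\mathcal M$. Then, for every $m\in\mathcal M$,*
$$\|s-\hat s_k\|^2\le\|s-s_m\|^2+\tfrac32\,p(m)+3N_m+2R,\qquad R=\max_{l\in\mathcal M}\big(N_l-\tfrac14p(l)\big)_+.$$

## 4. MODEL SELECTION

The collections below are assumed to be nonempty, and ties in a minimization are broken by any measurable rule.

**4.1. Adaptive density estimation.** The assumptions are those of Mabon (2016).

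**(A1)** $\mathcal M_n^{(1)}=\{1\le m\le d_1:\ m\varrho_m^2\le n/\log n\}$, with $d_1<n$.

**(A2)** For every $b>0$, $\sum_{m\in\mathcal M_n^{(1)}}\varrho_m^2e^{-bm}\le\Sigma(b)$, where $\Sigma(b)<\infty$ does not depend on $n$.

So is the penalty:
$$\mathrm{pen}_1(m)=\kappa_1\frac{P_m}n,\qquad P_m=\min\big\{2m\varrho_m^2,\ (\|g\|_\infty\vee1)F_m\log n\big\}.$$

**Theorem 4.1.** *Let $f,g\in\mathbb L^2(\mathbb R^+)$ with $\|g\|_\infty<\infty$, and assume (A1) and (A2). Let $\kappa_1\ge288$, and let $\hat m_1$ minimize $-\|\hat f_m\|^2+\mathrm{pen}_1(m)$ over $\mathcal M_n^{(1)}$. Then*
$$\mathbb E\|f-\hat f_{\hat m_1}\|^2\le\min_{m\in\mathcal M_n^{(1)}}\big\{\|f-f_m\|^2+2\,\mathrm{pen}_1(m)\big\}+\frac Cn,$$
*where $C=128+4K^2\big(1+\Sigma(4/K)\big)$ and $K=\|f\|\,\|g\|$.*

This implies Theorem 4.1 of Mabon (2016), where both terms of the minimum carry a factor 4. As in her proof, the remainder involves the bound $\Sigma$ supplied by (A2). Apart from that, it depends only on $\|f\|$ and $\|g\|$.

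**Remark 1.** The proof uses only that the penalty is deterministic and at least $288P_m/n$. The theorem holds for any such penalty.

**4.2. Adaptive survival function estimation.** Put $q_m=\varrho_m^2(\log n)/n$, $\mu=\mathbb E[Z_1]>0$ and $\bar Z_n=n^{-1}\sum_iZ_i$. We assume the following.

**(B1)** $\mathcal M_n^{(2)}=\{1\le m\le d_2:\ q_m\le C_0\}$, with $d_2<n$ and $C_0>0$.

**(B2′)** $\mathbb E[Z_1^2]<\infty$.

The two penalties are $\mathrm{pen}_2(m)=\kappa_2\mu q_m$ and $\widehat{\mathrm{pen}}_2(m)=2\kappa_2\bar Z_nq_m$. Let $\hat m_2$ and $\tilde m_2$ minimize $-\|\hat S_{X,m}\|^2$ plus the first and the second penalty, respectively, over $\mathcal M_n^{(2)}$.

**Theorem 4.2.** *Let $g\in\mathbb L^2(\mathbb R^+)$, assume (B1) and (B2′), and let $\kappa_2\ge576$. For both $k=\hat m_2$ and $k=\tilde m_2$,*
$$\mathbb E\|S_X-\hat S_{X,k}\|^2\le\min_{m\in\mathcal M_n^{(2)}}\big\{\|S_X-S_{X,m}\|^2+4\,\mathrm{pen}_2(m)\big\}+\frac{312\,C_0\,\mathbb E[Z_1^2]}{n\,\mathbb E[Z_1]}.$$

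These are the counterparts of Theorem 4.2 and Corollary 4.3 of Mabon (2016), which assume $\mathbb E[Z_1^3]<\infty$. Our remainder depends on $C_0$ and $\mathbb E[Z_1]$. Both quantities also enter her proof, although her Theorem 4.2 mentions only the third moment.

## 5. CONCLUDING REMARKS

The proof needs no contrast function, no empirical process and no monotonicity of $\varrho_m$ or of the penalty. It depends instead on two features of the problem: the estimators are nested, and the loss is a Hilbert norm. Talagrand's inequality requires neither, which explains why a much lighter tool suffices here. The thresholds 288 and 576 have not been optimized and are not recommendations for practice.

## 6. PROOFS

### 6.1. Proof of results of Section 3

*Proof of Proposition 3.1.* The bounds on $H$ follow from $h=f\star g$, by the Cauchy–Schwarz inequality and by $\int f=1$. By (2), $|\mathbf G_m^{-1}\vec\varphi_m(x)|^2\le2m\varrho_m^2$ for all $x$. Centering then gives $|V_{m,1}|^2\le8m\varrho_m^2$ and $\mathbb E|V_{m,1}|^2\le2m\varrho_m^2$. Next, with $w={}^t\mathbf G_m^{-1}u$, orthonormality gives
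$$\mathbb E\langle u,V_{m,1}\rangle^2\le\int_0^\infty\langle w,\vec\varphi_m(x)\rangle^2h(x)\,dx\le H|w|^2.$$
This is at most $H\varrho_m^2|u|^2$. Summing $H|w|^2$ as $u$ runs over the canonical basis gives $\mathbb E|V_{m,1}|^2\le HF_m$. $\square$

*Proof of Lemma 3.2.* Write $B_m=\|s-s_m\|^2$. By the definition of $k$,
$$\|\hat s_m\|^2-\|\hat s_k\|^2\le p(m)-p(k).\tag{8}$$

If $k\le m$, the left-hand side of (8) equals $\|\hat s_m-\hat s_k\|^2$. By Pythagoras' theorem and the triangle inequality,
$$\|s-\hat s_k\|^2=B_m+\|s_m-\hat s_k\|^2\le B_m+\big(\sqrt{N_m}+\sqrt{p(m)}\big)^2\le B_m+3N_m+\tfrac32p(m).$$

If $k>m$, then (8) and $\hat b_j^2\le2(\hat b_j-b_j(s))^2+2b_j(s)^2$ give
$$p(k)-p(m)\le\sum_{m\le j<k}\hat b_j^2\le2N_k+2(B_m-B_k).$$
Since $p(k)\ge4N_k-4R$, it follows that
$$\|s-\hat s_k\|^2=B_k+N_k\le B_m+\tfrac12p(m)+2R.\qquad\square$$

### 6.2. Proof of Theorem 4.1

Put $N_m=\|\hat f_m-f_m\|^2$. If $n=2$, the only model is $m=1$, and $\mathbb E[N_1]\le\varrho_1^2\le2/\log2\le C/n$ by (7), Proposition 3.1 and (A1). We may thus assume $n\ge3$, so that $\log n\ge1$.

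For $m\in\mathcal M_n^{(1)}$, Proposition 3.1, (A1) and (4) give
$$|V_{m,1}|^2\le8n,\qquad\mathbb E|V_{m,1}|^2\le P_m,\qquad P_m\ge m\vee\varrho_m^2.$$
Hence Lemma 7.1 applies to the vectors $V_{m,i}$ with
$$a=\sqrt{nP_m},\qquad c=\sqrt{8n}\ \vee\ \frac{nH\varrho_m^2}{a}.$$
If the maximum is attained by its first term, then $c^2=8n$ and $2a/c\ge\sqrt{m/2}$. If it is attained by the second, then $c^2\le nH^2\varrho_m^2$ and
$$\frac ac=\frac{P_m}{H\varrho_m^2}\ge\frac{2m}H\wedge\log n,$$
because $F_m\ge\varrho_m^2$ and $H\le\|g\|_\infty$. In either case, (7), Lemma 7.1 and $H\le K$ yield
$$\mathbb E\Big(N_m-\frac{72P_m}n\Big)_+\le\frac{2c^2}{n^2}e^{-2a/c}\le\frac{16}ne^{-\sqrt{m/2}}+\frac{2K^2\varrho_m^2}n\Big(e^{-4m/K}+\frac1{n^2}\Big).\tag{9}$$

Now apply Lemma 3.2 with $p=\mathrm{pen}_1$. As $p(m)/4\ge72P_m/n$, the expectation of $R$ is at most the sum of (9) over $\mathcal M_n^{(1)}$. We have
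$$\sum_{m\ge1}e^{-\sqrt{m/2}}\le\int_0^\infty e^{-\sqrt{x/2}}\,dx=4,\qquad\sum_{m\in\mathcal M_n^{(1)}}\varrho_m^2\le n^2,$$
the second bound coming from (A1). Together with (A2), this gives
$$\mathbb E[R]\le\frac{64+2K^2(\Sigma(4/K)+1)}n=\frac C{2n}.$$
Finally, $3\,\mathbb E[N_m]\le3P_m/n\le\frac12\mathrm{pen}_1(m)$. Taking expectations in Lemma 3.2 proves the theorem. $\square$

### 6.3. Proof of Theorem 4.2

Put $N_m=\|\hat S_{X,m}-S_{X,m}\|^2$. By (6), the coefficient vector of $\hat S_{X,m}-S_{X,m}$ is the average of the centered versions of $\mathbf G_m^{-1}\vec\Phi_m(Z_i)$. Hence $\mathbb E[N_m]\le\mu\varrho_m^2/n\le\frac13\mathrm{pen}_2(m)$. This settles $n=2$, where there is only one model. Assume $n\ge3$, and set $\tau=n\mu/(4\log n)$ and $D=C_0\mathbb E[Z_1^2]/(n\mu)$.

Let $\bar U_m$ be the average of the centered versions $U_{m,i}$ of $\mathbf G_m^{-1}\vec\Phi_m(Z_i)\mathbf 1_{Z_i\le\tau}$. Let $W\in\mathbb L^2(\mathbb R^+)$ be the average of the centered versions of the random functions $\mathbf 1_{[0,Z_i)}\mathbf 1_{Z_i>\tau}$. The coefficient vector above equals $\bar U_m+\mathbf G_m^{-1}\vec W_m$. By Bessel's inequality and (B1), for all $m\in\mathcal M_n^{(2)}$,
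$$N_m\le2|\bar U_m|^2+\frac{2C_0n}{\log n}\|W\|^2.\tag{10}$$
The last term does not depend on $m$. Its expectation is at most $8D$, since
$$\mathbb E\|W\|^2\le\frac{\mathbb E[Z_1\mathbf 1_{Z_1>\tau}]}n\le\frac{\mathbb E[Z_1^2]}{n\tau}.$$

Take $c=2\varrho_m\sqrt\tau$ and $a=c\log n$. By (6), $|U_{m,1}|\le c$ and $n\mathbb E|U_{m,1}|^2\le n\mu\varrho_m^2=ac\le a^2$. Thus Lemma 7.1 applies and gives
$$\mathbb E\big(|\bar U_m|^2-72\mu q_m\big)_+\le\frac{2c^2}{n^4}\le\frac{2C_0\mu}{n^2}\le\frac{2D}n.$$
Summing over $m$ and using (10), we see that $R_0=\max_m(N_m-144\mu q_m)_+$ satisfies $\mathbb E[R_0]\le12D$.

We apply Lemma 3.2 with each of the two penalties. For $p=\mathrm{pen}_2$, we have $R\le R_0$. For $p=\widehat{\mathrm{pen}}_2$, we have
$$R\le R_0+144C_0(\mu-2\bar Z_n)_+\le R_0+144C_0\frac{(\bar Z_n-\mu)^2}\mu.$$
In both cases $\mathbb E[R]\le156D$ and $\mathbb E[p(m)]\le2\,\mathrm{pen}_2(m)$. Since $3\,\mathbb E[N_m]\le\mathrm{pen}_2(m)$, taking expectations in Lemma 3.2 proves the theorem. $\square$

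## 7. APPENDIX

**Lemma 7.1.** *Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^m$, and let $T=V_1+\dots+V_n$. Suppose that $a,c>0$ satisfy*
$$|V_1|\le c,\qquad n\,\mathbb E|V_1|^2\le a^2,\qquad n\,\mathbb E\langle u,V_1\rangle^2\le ac\quad\text{whenever }|u|\le1.$$
*Then $\mathbb E[e^{|T|/c}]\le e^{4a/c}$ and $\mathbb E(|T|^2-72a^2)_+\le2c^2e^{-2a/c}$.*

*Proof.* Dividing $a$ and the $V_i$ by $c$, we may assume $c=1$. Let $r(x)=(a^2+|x|^2)^{1/2}$, which is 1-Lipschitz. Fix $x\in\mathbb R^m$ and set
$$\Delta=r(x+V_1)-r(x),\qquad L=\langle x/r(x),V_1\rangle.$$
Both lie in $[-1,1]$. Expanding $r(x+V_1)^2$ in two ways gives $2r(x)\Delta+\Delta^2=2r(x)L+|V_1|^2$, so that $\Delta-L\le|V_1|^2/(2a)$.

On $[-1,1]$, the exponential has derivative at most $e<4$ and satisfies $e^t\le1+t+t^2$. Therefore
$$e^\Delta\le e^L+4(\Delta-L)_+\le1+L+L^2+\frac{2|V_1|^2}a.$$
We have $\mathbb E[L]=0$, $\mathbb E[L^2]\le a/n$ and $\mathbb E|V_1|^2\le a^2/n$. Hence $\mathbb E[e^\Delta]\le1+3a/n$, and so
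$$\mathbb E[e^{r(x+V_1)}]\le e^{3a/n}e^{r(x)}\qquad\text{for every }x.$$
By independence, $n$ applications of this bound give $\mathbb E[e^{|T|}]\le\mathbb E[e^{r(T)}]\le e^{3a}e^{r(0)}=e^{4a}$.

For the second claim, $|T|\le6a+(|T|-6a)_+$ and $(t_+)^2\le e^t$ imply
$$(|T|^2-72a^2)_+\le2(|T|-6a)_+^2\le2e^{|T|-6a}.$$
The right-hand side has expectation at most $2e^{-2a}$. $\square$
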